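\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{Note}{Note}
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ind}{\mathbf{1}}

\title{Admissible estimation of Tsallis entropy for several exponential populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Tsallis entropy of $k$ exponential populations with a common scale and unknown locations, under quadratic loss. Kumar, Dixit and Vijay showed that the best affine equivariant estimator (BAEE) is inadmissible. We give an explicit estimator that has strictly smaller risk than the BAEE at every parameter point and is admissible among all estimators. This holds for every $k$, every sample size $n\ge2$ and every entropic index for which the BAEE exists. The result follows from a general criterion: in a wide class of scale equivariant estimators, admissibility among all estimators, admissibility among scale equivariant estimators, and being generalized Bayes on each orthant are equivalent. For a family of smooth estimators with tuning constants $\alpha_1,\dots,\alpha_k$, the admissible minimax members are exactly those with $1\le\alpha_j\le1+1/j$ for all $j$. We also prove that the earlier Stein-type estimator is inadmissible, and that the earlier Brewster--Zidek-type estimator is admissible for $k=1$ but does not dominate the BAEE for any $k\ge2$.
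\end{abstract}

\noindent\textbf{\textit{Keywords---}} Tsallis entropy, admissibility, minimaxity, Brewster--Zidek estimate, generalized Bayes estimate

\section{Introduction}
The Tsallis entropy \cite{tsallis} of a density $f$ is
\[
S_q=\frac1{q-1}\Bigl(1-\int f^q\Bigr),\qquad q\ne1 .
\]
For $k$ independent exponential populations with locations $\mu_1,\dots,\mu_k$ and common scale $\sigma$, the joint entropy is an affine function of $\sigma^{k(1-q)}$. Estimating it therefore amounts to estimating a power of a scale parameter in the presence of $k$ nuisance locations.

Stein \cite{stein64} discovered that the best affine equivariant estimator (BAEE) of a normal variance is inadmissible, and Brewster and Zidek \cite{bz} constructed a smooth improvement. For the exponential scale, truncated improvements are due to Arnold \cite{arnold} and Zidek \cite{zidek}. Brewster \cite{brewster} suspected that these are again inadmissible and gave a smoother one. Madi and Tsui \cite{madi} treated the common scale of several exponential populations. Kubokawa \cite{kubokawa} unified such results through an integral expression for the risk difference. Families of smooth improvements were given by Maruyama \cite{maruyama} for the normal law and by Petropoulos and Kourouklis \cite{pk} for the exponential law. For Shannon and R\'enyi entropy, see Patra, Bajpai and Misra \cite{pbm} and the recent work of Kourouklis \cite{kourouklis}.

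Kumar, Dixit and Vijay \cite{kdv} took up the Tsallis entropy. Their Theorem 3.1 gives a Stein-type estimator that dominates the BAEE. Their Theorem 4.2 asserts the same for a Brewster--Zidek-type estimator, built by a construction from \cite{pbm}. They do not ask whether these estimators can be improved in turn.

Less is known about that kind of question. Brewster \cite{thesis} gave conditions under which formal Bayes rules are admissible within the scale equivariant class. Proskin \cite{proskin} proved that the Brewster--Zidek estimator of a normal variance is admissible among all estimators. Maruyama and Strawderman \cite{ms} obtained admissibility among all estimators for a normal mean with unknown scale. We know of no improvement on the BAEE in the exponential problem that has been shown to be admissible among all estimators, even for one population.

This paper supplies such improvements. Theorem \ref{criterion} is a necessary and sufficient condition for admissibility among all estimators. It covers scale equivariant estimators that use the positive sample minima and approach the BAEE, at a very mild rate, when these minima are large. Theorem \ref{main} determines exactly which members of an explicit smooth family dominate the BAEE and which are admissible. Some members are admissible and improve strictly everywhere. We also settle the status of the two estimators of \cite{kdv}, and find that \cite[Theorem 4.2]{kdv} fails for $k\ge2$.

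Several tools are borrowed. The risk comparisons use Kubokawa's method \cite{kubokawa}. The sufficiency proof is a form of the methods of Blyth \cite{blyth} and Karlin \cite{karlin}, with a growth condition of the type used by Brown and Hwang \cite{bh}. Obtaining a prior by separation goes back to Stein \cite{stein55}.

Section \ref{s2} recalls the BAEE and reduces the problem to nonnegative locations. Section \ref{s3} proves the criterion. Section \ref{s4} treats the smooth estimators and their priors. Section \ref{s5} gives exact risks in an example, and Section \ref{s6} concludes.

\section{The BAEE and a Reduction to Nonnegative Locations}\label{s2}
We observe independent samples $X_i^1,\dots,X_i^n$, $n\ge2$, from the densities $\sigma^{-1}e^{-(x-\mu_i)/\sigma}\ind\{x>\mu_i\}$, $i=1,\dots,k$. Here $\mu\in\mathbb R^k$ and $\sigma>0$ are unknown. As in \cite{kdv}, let $0<q<(n+1)/2$ and $q\neq1$. Put
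\[
m=k(n-1),\qquad p=k(1-q),\qquad \kappa=\operatorname{sgn}p,
\]
so that $p\ne0$ and $m+2p>0$. We estimate $\sigma^p$ with loss $(\delta/\sigma^p-1)^2$.

The joint entropy is $S_q=(1-q^{-k}\sigma^p)/(q-1)$. The squared error of $(1-q^{-k}\delta)/(q-1)$ equals our loss times a positive function of $\sigma$. Hence all statements on domination and admissibility carry over to the estimation of $S_q$ under squared error.

Let $X_i^{(1)}$ be the $i$-th sample minimum, and set
\[
Y_i=nX_i^{(1)},\qquad T=\sum_{i,l}\bigl(X_i^l-X_i^{(1)}\bigr),\qquad W=Y/T,\qquad\theta_i=n\mu_i/\sigma .
\]
Our $W$ is $n$ times the vector $\overline W$ of \cite{kdv}. The statistic $(Y,T)$ is sufficient, and
\begin{equation}\label{model}
Y=\sigma(\theta+Z),\qquad T=\sigma\tau,\qquad W=(\theta+Z)/\tau,
\end{equation}
where the $Z_i$ are standard exponential, $\tau$ is gamma with shape $m$ and scale $1$, and all are independent. The loss is convex, so by the Rao--Blackwell theorem we need only consider nonrandomized competitors based on $(Y,T)$.

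The BAEE is $c_0T^p$, and its risk is a constant $R^*$, where
\begin{equation}\label{c0}
c_0=\frac{E\tau^p}{E\tau^{2p}}=\frac{\Gamma(m+p)}{\Gamma(m+2p)},\qquad R^*=1-\frac{\Gamma(m+p)^2}{\Gamma(m)\Gamma(m+2p)} .
\end{equation}
The BAEE is minimax by the Hunt--Stein theorem \cite{kiefer}. We use this fact only to call an estimator minimax when its risk never exceeds $R^*$.

For $0\le j\le k$, let $\M_j$ be the model \eqref{model} with the same $m$, with $j$ coordinates in $Y$, and with $\theta\in\Omega_j=[0,\infty)^j$. In $\M_0$ only $T$ is observed. Denote the risk in $\M_j$ by $R_j$.

Let $I=\{i:Y_i>0\}$. By lack of memory, the conditional law of $(Y_A,T)$ given $I=A$ is that of $\M_{|A|}$ with parameter $(\theta_A^+,\sigma)$, where $\theta_i^+=\max(\theta_i,0)$. An estimator of the form $\delta=\delta_I(Y_I,T)$ therefore has risk
\begin{equation}\label{split}
R(\theta,\sigma,\delta)=\sum_{A\subseteq\{1,\dots,k\}}P_\theta(I=A)\,R_{|A|}(\theta_A^+,\sigma,\delta_A).
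\end{equation}
A competitor may also use the values of the negative $Y_i$. The next lemma shows that this does not help.

\begin{lemma}\label{reduce}
If each $\delta_A$ has finite risk and is admissible in $\M_{|A|}$, then $\delta=\delta_I(Y_I,T)$ is admissible among all estimators.
\end{lemma}
\begin{proof}
Let $\delta'$ have risk nowhere greater than that of $\delta$. We show, by downward induction on $|A|$, that $\delta'=\delta$ Lebesgue almost everywhere on $\{I=A\}$.

Assume this for all proper supersets of $A$, and let $B$ be the complement of $A$. Fix $\theta_A\ge0$ and $\sigma$. For $y\in(-\infty,0)^B$, let $\delta'_y$ be $\delta'$ with $Y_B$ frozen at $y$, and put
\[
D(y)=R_{|A|}(\theta_A,\sigma,\delta'_y)-R_{|A|}(\theta_A,\sigma,\delta_A).
\]
Take $\theta_B=\nu/\sigma$ with $\nu\in(-\infty,0)^B$. Then $I\supseteq A$ almost surely, so the induction hypothesis gives
\[
\int_{\nu<y<0}D(y)\,e^{-\sum_i y_i/\sigma}\,dy\le0 .
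\]
Inequalities between vectors are coordinatewise. Since $D$ is bounded below, it is integrable on bounded boxes.

Fix $r>0$. Integrate the last inequality in each $\nu_i$ against the measure on $[-r,0)$ with distribution function $e^{x/\sigma}$, which has an atom at $-r$. This cancels the exponential factor and gives $\int_{(-r,0)^B}D(y)\,dy\le0$.

Let $\bar\delta$ be the average of $\delta'_y$ over $y\in(-r,0)^B$. It does not depend on the parameter. The inequality just obtained reads
\[
R_{|A|}(\theta_A,\sigma,\bar\delta)+\frac{1}{r^{|B|}\sigma^{2p}}\int_{(-r,0)^B}E(\delta'_y-\bar\delta)^2\,dy\le R_{|A|}(\theta_A,\sigma,\delta_A).
\]
If $B$ is empty, this holds directly with $\bar\delta=\delta'$ and no second term. Admissibility of $\delta_A$ and strict convexity of the loss force $\bar\delta=\delta_A$ almost surely, and then the second term vanishes. At $\theta_A=0$ the law of $(Y_A,T)$ is equivalent to Lebesgue measure on the positive orthant. Since $r$ is arbitrary, the induction step follows.
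\end{proof}

\section{A Criterion for Admissibility}\label{s3}
Until Theorem \ref{criterion} we work in $\M_j$ with $j\ge1$. For a vector $x\ge0$ write
\[
|x|=\sum_i x_i,\qquad \ell(x)=1+\log(1+|x|).
\]
A scale equivariant estimator has the form $\phi(W)T^p$. Its risk $R_j(\theta,\phi)$ does not depend on $\sigma$. Call a measurable function $\phi$ on $(0,\infty)^j$ \emph{regular} if
\begin{equation}\label{regular}
0<\inf\phi\le\sup\phi<\infty\qquad\text{and}\qquad \phi(w)-c_0=o(1/\log|w|)\ \text{ as }|w|\to\infty .
\end{equation}
No smoothness, monotonicity or symmetry is required.

For a nonzero measure $\pi$ on $\Omega_j$ that is finite on bounded sets, and for $b\in\{p,2p\}$, define
\begin{equation}\label{FN}
F(z)=\int_{\theta<z}e^{|\theta|}\pi(d\theta),\qquad
N_b(w)=\frac1{\Gamma(m)}\int_0^\infty t^{m+j+b-1}e^{-t(1+|w|)}F(tw)\,dt>0 .
\end{equation}
The density of $(\tau,W)$ is $\Gamma(m)^{-1}t^{m+j-1}e^{-t(1+|w|)+|\theta|}\ind\{\theta<tw\}$. Hence, for $v\ge0$,
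\begin{equation}\label{marg}
\int E_\theta[\tau^bv(W)]\,\pi(d\theta)=\int v(w)N_b(w)\,dw .
\end{equation}

We call $\phi$ \emph{generalized Bayes} if, for some such $\pi$, the functions $N_p$ and $N_{2p}$ are finite and $\phi=N_p/N_{2p}$ almost everywhere. This is the usual notion for the prior $\Pi=\pi(d\theta)\,d\sigma/\sigma$. Indeed, the formal posterior density of $\tau=T/\sigma$ is proportional to $t^{m+j-1}e^{-t(1+|W|)}F(tW)$, so $T^pN_p(W)/N_{2p}(W)$ is the Bayes action.

If $N_b$ is finite, then it is bounded on bounded sets. To see this, take $w^0\in[0,\infty)^j$ and put $w'_i=w^0_i+1/(4j)$. If $\max_i|w_i-w_i^0|<1/(4j)$, then $w\le w'$ and $1+|w|\ge\frac12+|w'|$. Thus $N_b(w)\le2^{m+j+b}N_b(2w')$, and compactness gives the claim.

For bounded $\phi$ and $v$ we have
\begin{equation}\label{perturb}
\begin{split}
R_j(\theta,\phi+v)-R_j(\theta,\phi)&=2\Lambda_\theta(v)+E_\theta[\tau^{2p}v(W)^2],\\
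\text{where}\quad\Lambda_\theta(v)&=E_\theta\bigl[\tau^p(\phi(W)\tau^p-1)v(W)\bigr].
\end{split}
\end{equation}
Both $\Lambda_\theta(v)$ and $R_j(\theta,\phi)$ are continuous in $\theta$. This is because, after integrating out $\tau$, they are expectations of bounded functions of $\theta+Z$, whose law is continuous in total variation.

Finally, put $S=\tau+|Z|$ and $\xi=\log\{(|\theta|+S)/(1+|\theta|)\}$. Then
\begin{equation}\label{pivot}
\log(T+|Y|)=\log\{\sigma(1+|\theta|)\}+\xi,\qquad \ell(W)=\ell(\theta)+\xi-\log\tau .
\end{equation}
The number $e^\xi$ is a convex combination of $1$ and $S$, with weight $1/(1+|\theta|)$ on $S$. Concavity of the logarithm gives $\log S\le(1+|\theta|)\xi\le S-1$. Therefore
\begin{equation}\label{xi}
|\xi|\le|\log S|,\qquad|\xi|\le\frac{S+|\log S|}{1+|\theta|} .
\end{equation}
Below, $C$ denotes a finite constant that may change from line to line. It does not depend on $(\theta,\sigma)$ or on the truncation parameters $\eta,a,\epsilon$.

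The first lemma is used in both directions of the criterion.

\begin{lemma}\label{drift}
Let $\phi$ be regular, and let $v_\eta(w)=(1/\ell(w)-\eta)^+$ for $0\le\eta<1$. There are $r,c>0$ such that, whenever $|\theta|\ge r$,
\[
\kappa\Lambda_\theta(v_\eta)\ge0\ \text{ for all }\eta,\qquad\text{and}\qquad\kappa\Lambda_\theta(v_0)\ge c\,\ell(\theta)^{-2}.
\]
\end{lemma}
\begin{proof}
Condition on $Z$, and write
\[
x=|\theta+Z|\ge|\theta|,\qquad \phi_t=\phi\bigl((\theta+Z)/t\bigr),\qquad\lambda(t)=1+\log(1+x/t),\qquad t_0=c_0^{-1/p}.
\]
Put $f(t)=(1/\lambda(t)-\eta)^+$, so that $v_\eta(W)=f(\tau)$. Put also $g(t)=\lambda(t)^{-2}\ind\{\eta\lambda(t)<1\}$ and $G=g(2t_0)$. Both $f$ and $g$ are nondecreasing, $f\le\lambda g$, and
\[
f'(t)=\frac{g(t)}{t}\cdot\frac{x}{x+t}\quad\text{almost everywhere.}
\]
Consequently, for $x\ge3t_0$,
\begin{equation}\label{fbounds}
|f(t)-f(t_0)|\le G\,|\log(t/t_0)|\quad(t\le2t_0),\qquad
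f(t)-f(t_0)\ge\tfrac12G\log\tfrac32\quad(t\ge3t_0).
\end{equation}
By \eqref{c0}, $E[\tau^p(c_0\tau^p-1)]=0$. So the conditional version of $\kappa\Lambda_\theta(v_\eta)$ equals $J_1+J_2$, where
\[
J_1=E\bigl[\kappa\tau^p(\phi_\tau\tau^p-1)\{f(\tau)-f(t_0)\}\bigr],\qquad
J_2=\kappa f(t_0)\,E\bigl[\tau^{2p}(\phi_\tau-c_0)\bigr].
\]
The $o(\cdot)$ terms below refer to $x\to\infty$. They are uniform in $\eta$ and in the direction of $\theta+Z$.

Since $\phi$ is bounded away from $0$ and $\infty$, there is a fixed $M\ge4$ such that $\kappa(\phi_tt^p-1)$ has the sign of $t-t_0$ outside $[t_0/M,Mt_0]$. There the integrand of $J_1$ is nonnegative. Inside this interval, $\phi_t\to c_0$ uniformly.

On $[t_0/M,2t_0]$ the integrand would be nonnegative with $c_0$ in place of $\phi_t$. By \eqref{fbounds} it is therefore at least $-o(1)G$. On $[2t_0,Mt_0]$ the factor $\kappa t^p(\phi_tt^p-1)$ exceeds a positive constant for large $x$. So the integrand is nonnegative there, and on $[3t_0,4t_0]$ it is at least a positive constant times $G$. It follows that $J_1\ge2c'G$ for a constant $c'>0$ and all large $x$.

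Splitting at $\tau=\sqrt x$ and using \eqref{regular}, we get $E[\tau^{2p}|\phi_\tau-c_0|]=o(1/\log x)$. Also $f(t_0)\le f(2t_0)\le\lambda(2t_0)G$. Hence $|J_2|\le o(1)G$, and $J_1+J_2\ge c'G\ge0$ for all $x\ge r$, with $r$ independent of $\eta$.

Averaging over $Z$ gives the first claim. When $\eta=0$ we have $G=\lambda(2t_0)^{-2}$, and $\lambda(2t_0)\le C\ell(\theta)$ on the event $|Z|\le1$. This gives the second claim.
\end{proof}

\begin{lemma}\label{growth}
If $\phi$ is regular and generalized Bayes for $\pi$, then $\int\ell(\theta)^{-2}\pi(d\theta)<\infty$.
\end{lemma}
\begin{proof}
For $\eta>0$ the function $v_\eta$ has bounded support. By \eqref{marg} and the local boundedness of $N_p$ and $N_{2p}$,
\[
\int\Lambda_\theta(v_\eta)\,\pi(d\theta)=\int v_\eta\,(\phi N_{2p}-N_p)\,dw=0,
\]
with absolute convergence. Since $|\Lambda_\theta(v_\eta)|\le C$, it follows that
\[
\int_{|\theta|\ge r}\kappa\Lambda_\theta(v_\eta)\,\pi(d\theta)\le C\,\pi\{|\theta|<r\}<\infty .
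\]
Let $\eta\downarrow0$, and apply Lemma \ref{drift} and Fatou's lemma.
\end{proof}

\begin{lemma}\label{suff}
If $\phi$ is regular and generalized Bayes, then $\delta=\phi(W)T^p$ is admissible among all estimators in $\M_j$. Also, $c_0T^p$ is admissible in $\M_0$.
\end{lemma}
\begin{proof}
Let $\delta'$ have risk nowhere greater than that of $\delta$. Put $\Delta=\phi(W)\tau^p-1$ and $U=(\delta'-\delta)/\sigma^p$. At every parameter point,
\begin{equation}\label{dom}
EU^2\le-2E[\Delta U],\qquad\text{and hence}\qquad EU^2\le4E\Delta^2\le C .
\end{equation}
For $0<\epsilon\le a\le a_0$, define a weight on the parameter space and its counterpart on the sample space:
\[
K=\exp\bigl\{-a\,|\log(\sigma(1+|\theta|))|-\epsilon\,\ell(\theta)\bigr\},\qquad
\widehat K=\exp\bigl\{-a\,|\log(T+|Y|)|-\epsilon\,\ell(W)\bigr\}.
\]
By \eqref{pivot}, $|\log(\widehat K/K)|\le2a|\xi|+\epsilon|\log\tau|$. With \eqref{xi} and $|e^x-1|\le|x|e^{|x|}$, this gives
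\[
\Bigl|\frac{\widehat K}{K}-1\Bigr|\le\Bigl(2a\,\frac{S+|\log S|}{1+|\theta|}+\epsilon|\log\tau|\Bigr)e^{2a_0|\log S|+a_0|\log\tau|}.
\]
We have $\Delta^2\le C(1+\tau^{2p})$. Because $m+2p>0$, the variable $\tau^{2p}$ has a finite moment of some order greater than one. Both $S$ and $\tau$ have fixed gamma laws. So for $a_0$ small enough, H\"older's inequality gives
\begin{equation}\label{energy}
E\Bigl[\Delta^2\Bigl(\frac{\widehat K}{K}-1\Bigr)^2\Bigr]\le C\Bigl(\frac{a^2}{(1+|\theta|)^2}+\epsilon^2\Bigr).
\end{equation}

Next, $\int K\,d\sigma/\sigma=(2/a)e^{-\epsilon\ell(\theta)}$ and $\epsilon^2e^{-\epsilon\ell}\le\ell^{-2}$. Lemma \ref{growth} therefore shows that $\int K\,d\Pi<\infty$. In particular $\mathcal E=\int K\,EU^2\,d\Pi$ is finite.

By \eqref{dom} and \eqref{energy}, $E|\Delta U\widehat K|\le CK$, so Fubini's theorem applies to $\int E[\Delta U\widehat K]\,d\Pi$. Now $\Delta U\widehat K$ is $\tau^p(\phi(W)\tau^p-1)$ times a function of the data. Integrating over the parameter first produces the factor $\phi N_{2p}-N_p=0$. Thus $\int E[\Delta U\widehat K]\,d\Pi=0$, and \eqref{dom} yields
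\[
\mathcal E\le2\int K\,E\Bigl[\Delta U\Bigl(\frac{\widehat K}K-1\Bigr)\Bigr]d\Pi .
\]
By the Cauchy--Schwarz inequality and \eqref{energy},
\[
\mathcal E\le4\int K\,E\Bigl[\Delta^2\Bigl(\frac{\widehat K}K-1\Bigr)^2\Bigr]d\Pi
\le Ca\int\frac{\pi(d\theta)}{(1+|\theta|)^2}+\frac Ca\int\epsilon^2e^{-\epsilon\ell(\theta)}\pi(d\theta).
\]
By Lemma \ref{growth}, the first integral on the right is finite, and the second tends to $0$ as $\epsilon\downarrow0$ by dominated convergence.

Let $\epsilon\downarrow0$ and then $a\downarrow0$. Since $K\uparrow1$, we obtain $\int EU^2\,d\Pi=0$. The marginal density of $(Y,T)$ under $\Pi$ is positive on the whole positive orthant. Hence $\delta'=\delta$ almost everywhere.

The statement for $\M_0$ is classical. It also follows from the same proof, with $\pi$ a unit mass and $|\theta|=|Z|=|Y|=|W|=0$.
\end{proof}

\begin{lemma}\label{nec}
If $\phi$ is regular and not generalized Bayes, then there is a bounded $\tilde\phi$ with $R_j(\theta,\tilde\phi)<R_j(\theta,\phi)$ for all $\theta\in\Omega_j$.
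\end{lemma}
\begin{proof}
Suppose that no such $\tilde\phi$ exists. Let $\bar\Omega=\Omega_j\cup\{\infty\}$ be the one-point compactification. Let $\mathcal V$ be the space of bounded measurable functions on $(0,\infty)^j$ with bounded support.

For $v\in\mathcal V$ put $h_v(\theta)=\ell(\theta)^2\Lambda_\theta(v)$. The event $v(W)\ne0$ forces $\tau\ge|\theta|/C$, so $h_v$ extends continuously to $\bar\Omega$ with $h_v(\infty)=0$. With $c$ from Lemma \ref{drift}, put
\[
h_*(\theta)=\max\bigl\{-\kappa\,\ell(\theta)^2\Lambda_\theta(v_0),\,-c\bigr\}.
\]
This function is also continuous on $\bar\Omega$, with $h_*(\infty)=-c$.

We claim that no function $h_*+h_v$ is strictly negative on $\bar\Omega$. Otherwise $u=v-\kappa v_0$ satisfies $\Lambda_\theta(u)\le-c'\ell(\theta)^{-2}$ for some $c'>0$ and all $\theta$. Moreover $|u|\le C/\ell$. By \eqref{pivot} and \eqref{xi},
\[
\ell(\theta)/\ell(W)\le1+|\log S|+|\log\tau|,
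\]
so $E_\theta[\tau^{2p}u(W)^2]\le C\ell(\theta)^{-2}$. Then \eqref{perturb} gives
\[
R_j(\theta,\phi+su)-R_j(\theta,\phi)\le(-2c's+Cs^2)\,\ell(\theta)^{-2}<0
\]
for a small $s>0$ and all $\theta$. This contradicts our supposition and proves the claim.

The affine space $\{h_*+h_v:v\in\mathcal V\}$ thus misses the open convex cone of strictly negative continuous functions on $\bar\Omega$. By the Hahn--Banach and Riesz theorems, there is a probability measure $\rho$ on $\bar\Omega$ with $\int(h_*+h_v)\,d\rho\ge0$ for all $v\in\mathcal V$. By linearity, $\int h_v\,d\rho=0$ for all $v$, and $\int h_*\,d\rho\ge0$. Since $h_*(\infty)<0$, we have $\rho(\Omega_j)>0$.

Define $\pi(d\theta)=\ell(\theta)^2\rho(d\theta)$ on $\Omega_j$. Then $F(z)\le e^{|z|}\ell(z)^2$, so $N_p$ and $N_{2p}$ are finite. By \eqref{marg},
\[
\int v\,(\phi N_{2p}-N_p)\,dw=\int h_v\,d\rho=0\qquad\text{for every }v\in\mathcal V.
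\]
Hence $\phi$ is generalized Bayes, a contradiction.
\end{proof}

We now return to the original model, with $\mu\in\mathbb R^k$.

\begin{theorem}\label{criterion}
Let $\delta=\phi_I(W_I)T^p$, where $\phi_\emptyset=c_0$ and $\phi_A$ is regular for each nonempty $A\subseteq\{1,\dots,k\}$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\delta$ is admissible among all estimators.
\item[(ii)] $\delta$ is admissible among scale equivariant estimators.
\item[(iii)] $\phi_A$ is generalized Bayes in $\M_{|A|}$ for each nonempty $A$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (i) implies (ii). If some $\phi_A$ is not generalized Bayes, replace it by the function given in Lemma \ref{nec}. The new estimator is scale equivariant. By \eqref{split}, its risk is nowhere larger, and it is strictly smaller when all $\theta_i<0$. So (ii) implies (iii). Lemmas \ref{suff} and \ref{reduce} show that (iii) implies (i).
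\end{proof}

To apply the theorem we need a simple test for (iii). Put
\[
\gamma_j=\frac{\Gamma(m+j+p)}{\Gamma(m+j+2p)},\qquad s_j(x)=\gamma_j(1+x)^p .
\]
Since $\gamma_0=c_0$ and $\gamma_{j+1}/\gamma_j=(m+j+p)/(m+j+2p)$, we have $\kappa(\gamma_j-c_0)<0$ for $j\ge1$.

\begin{lemma}\label{barrier}
If $\phi$ is regular and generalized Bayes in $\M_j$, then $\kappa\{\phi(w)-s_j(|w|)\}<0$ for almost every $w$.
\end{lemma}
\begin{proof}
Let $V$ be gamma with shape $m+j+2p$ and rate $1+|w|$. Then
\[
\frac{N_p(w)}{N_{2p}(w)}=\frac{E[V^{-p}F(Vw)]}{E[F(Vw)]},\qquad EV^{-p}=s_j(|w|).
\]
If $\pi$ were concentrated at $0$, then $\phi(w)=s_j(|w|)$ almost everywhere, contrary to \eqref{regular}. So $t\mapsto F(tw)$ is nondecreasing and not constant. Since $\kappa t^{-p}$ is strictly decreasing, $\kappa V^{-p}$ and $F(Vw)$ have strictly negative covariance.
\end{proof}

The Stein-type estimator of \cite[Theorem 3.1]{kdv} equals the BAEE unless all $Y_i>0$. In that case its multiplier of $T^p$ is $\min\{c_0,s_k(|W|)\}$ if $p>0$, and $\max\{c_0,s_k(|W|)\}$ if $p<0$.

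\begin{corollary}\label{steincor}
For every $k\ge1$, this Stein-type estimator is inadmissible, even among scale equivariant estimators.
\end{corollary}
\begin{proof}
Its multiplier is regular and equals $s_k(|w|)$ for small $|w|$. Apply Lemma \ref{barrier} and Theorem \ref{criterion}.
\end{proof}

\section{A Smooth Admissible Improved Estimate}\label{s4}
Let $P_j$ be the distribution function of the gamma law with shape $j$ and scale $1$. For $x>0$ and $b\in\{p,2p\}$, put
\begin{equation}\label{H}
\begin{split}
H_{j,b}(x)&=E[\tau^bP_j(x\tau)]=\frac{\Gamma(m+j+b)}{\Gamma(m)\Gamma(j)}\int_0^x\frac{u^{j-1}}{(1+u)^{m+j+b}}\,du,\\
d_j(x)&=H_{j,p}(x)/H_{j,2p}(x).
\end{split}
\end{equation}
Thus $d_j(x)$ is the best multiplier of $T^p$ at $\theta=0$, given $|W|\le x$. This is the construction of Brewster and Zidek \cite{bz} applied to the sum $|W|$; compare \cite{brewster,madi}.

Let $J=|I|$ be the number of positive sample minima. For $\alpha=(\alpha_1,\dots,\alpha_k)\in(0,\infty)^k$, define
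\begin{equation}\label{est}
\delta_\alpha=
\begin{cases}
d_J\Bigl(\dfrac{n\alpha_J}{T}\displaystyle\sum_{i=1}^k\max\{X_i^{(1)},0\}\Bigr)\,T^{k(1-q)},&J\ge1,\\[2ex]
c_0\,T^{k(1-q)},&J=0.
\end{cases}
\end{equation}
This estimator is smooth on each orthant.

Since $H_{j,p}'=s_jH_{j,2p}'$, the value $d_j(x)$ is a weighted average of $s_j$ over $(0,x)$. It follows that $d_j'=(s_j-d_j)H'_{j,2p}/H_{j,2p}$ satisfies $\kappa d_j'>0$. Expanding \eqref{H} gives
\begin{equation}\label{small}
d_j(x)=\gamma_j\Bigl(1+\frac{pj}{j+1}\,x+O(x^2)\Bigr)\qquad(x\downarrow0).
\end{equation}
As $x\to\infty$ we have $H_{j,b}(x)=E\tau^b+O(x^{-m-b})$, so $d_j(x)\to c_0$ at a polynomial rate. Hence, for every $\beta>0$, the function
\[
\phi_{j,\beta}(w)=d_j(\beta|w|)
\]
is regular.

We shall use the following standard inequality. Suppose that $h(t)$ has the sign of $t-t_*$, that $E|h(\tau)|<\infty$, and that $\omega$ is bounded, continuous and nondecreasing. Then $h(t)\{\omega(t)-\omega(t_*)\}\ge0$, so
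\begin{equation}\label{cross}
E[h(\tau)\omega(\tau)]\ge\omega(t_*)\,Eh(\tau),\qquad\text{strictly unless $\omega$ is constant.}
\end{equation}
The next lemma is an application of Kubokawa's method \cite{kubokawa}. We give the proof because the cases of equality matter.

\begin{lemma}\label{risk}
In $\M_j$ the following hold.
\begin{enumerate}
\item If $\beta>1$, then $R_j(\theta,\phi_{j,\beta})<R^*$ for all $\theta$.
\item If $\beta=1$, then $R_j(\theta,\phi_{j,\beta})\le R^*$, with equality exactly at $\theta=0$.
\item If $\beta<1$, then $R_j(0,\phi_{j,\beta})>R^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\psi(x)=d_j(\beta x)$. This function is bounded and monotone, and it tends to $c_0$. Integrate the derivative of $(\psi(x)\tau^p-1)^2$ over $x\ge|W|$ and apply Fubini's theorem. This gives
\[
R^*-R_j(\theta,\phi_{j,\beta})=2\int_0^\infty\kappa\psi'(x)\,E[h_x(\tau)\omega_x(\tau)]\,dx,
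\]
where
\[
h_x(t)=\kappa t^p\bigl(\psi(x)t^p-1\bigr)P_j(xt),\qquad\omega_x(t)=\frac{P_j(xt-|\theta|)}{P_j(xt)} .
\]
Here $\kappa\psi'>0$, and $h_x(t)$ has the sign of $t-\psi(x)^{-1/p}$. Also
\[
Eh_x(\tau)=\kappa H_{j,2p}(x)\{d_j(\beta x)-d_j(x)\}
\]
has the sign of $\beta-1$. At $\theta=0$ we have $\omega_x\equiv1$, which proves all three claims at that point.

Now let $\theta\ne0$. The function $P_j$ is log-concave, because its density is. So $\omega_x$ is nondecreasing, with limits $0$ and $1$. For $\beta\ge1$, inequality \eqref{cross} gives $E[h_x(\tau)\omega_x(\tau)]>0$.
\end{proof}

\subsection{Bayes Estimator}
For $\beta>1$ the prior below is a mixture of signed product measures. The point is that the mixture remains a positive measure up to $\beta=1+1/j$.

\begin{lemma}\label{prior}
The function $\phi_{j,\beta}$ is generalized Bayes in $\M_j$ if and only if $\beta\le1+1/j$.
\end{lemma}
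\begin{proof}
If $\beta>1+1/j$, then \eqref{small} gives
\[
\kappa\{d_j(\beta x)-s_j(x)\}=\gamma_j|p|\Bigl(\frac{\beta j}{j+1}-1\Bigr)x+O(x^2)>0
\]
for small $x>0$. By Lemma \ref{barrier}, $\phi_{j,\beta}$ is not generalized Bayes.

Now let $\beta\le1+1/j$. For $r=0,\dots,j$ and $x\ge0$, put
\[
g_r(x)=\int_0^\beta u^{j-1}(1-u)^re^{-ux}\,du .
\]
We first show that $g_r\ge0$. This is clear if $\beta\le1$ or if $r$ is even. So let $r$ be odd and $1<\beta\le1+1/j$.

For every $u>0$ we have $(1-u)^re^{-ux}\ge(1-u)^re^{-x}$, and hence $g_r(x)\ge e^{-x}g_r(0)$. Since $\beta\le2$, the substitution $s=|1-u|$ gives
\[
g_r(0)=\int_0^1s^r\bigl[(1-s)^{j-1}-(1+s)^{j-1}\ind\{s<\beta-1\}\bigr]\,ds .
\]
The bracket is nonpositive for $s<\beta-1$ and nonnegative for $s>\beta-1$. Therefore
\[
g_r(0)\ge(\beta-1)^{r-1}g_1(0)=(\beta-1)^{r-1}\beta^j\Bigl(\frac1j-\frac\beta{j+1}\Bigr)\ge0 .
\]

Define $\pi$ as follows. It has mass $g_0(0)$ at the origin. On each face of $\Omega_j$ on which exactly $r\ge1$ given coordinates are positive, it has density $g_r(|\theta|)$ with respect to $r$-dimensional Lebesgue measure. Summing over the faces in \eqref{FN}, we get
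\begin{align*}
F(z)&=\int_0^\beta u^{j-1}\prod_{i=1}^j\Bigl(1+(1-u)\int_0^{z_i}e^{(1-u)s}\,ds\Bigr)du\\
&=\int_0^\beta u^{j-1}e^{(1-u)|z|}\,du=\Gamma(j)\,e^{|z|}\,|z|^{-j}P_j(\beta|z|).
\end{align*}
Thus $N_b(w)=\Gamma(j)|w|^{-j}H_{j,b}(\beta|w|)<\infty$, and $N_p/N_{2p}=\phi_{j,\beta}$.
\end{proof}

\begin{theorem}\label{main}
Let $k\ge1$, $n\ge2$, $0<q<(n+1)/2$ and $q\ne1$. The estimator $\delta_\alpha$ in \eqref{est} has the following properties.
\begin{enumerate}
\item[(a)] It dominates the BAEE if and only if $\alpha_j\ge1$ for all $j$. The same condition is necessary and sufficient for minimaxity.
\item[(b)] Its risk is strictly below $R^*$ at every $(\mu,\sigma)$ if and only if $\alpha_j\ge1$ for all $j$ and $\alpha_k>1$.
\item[(c)] It is admissible among all estimators if and only if $\alpha_j\le1+1/j$ for all $j$.
\end{enumerate}
In particular, the choice $\alpha_j=1+1/j$ gives an admissible minimax estimator whose risk is strictly smaller than that of the BAEE at every parameter point.
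\end{theorem}
\begin{proof}
Suppose that all $\alpha_j\ge1$. By \eqref{split} and Lemma \ref{risk}, the risk is at most $R^*$. The event $J=k$ has positive probability for every $\theta$. So the inequality is strict whenever $\theta^+\ne0$, and it is strict everywhere if $\alpha_k>1$. If $\alpha_k=1$, equality holds at $\theta=0$.

Suppose instead that $\alpha_j<1$ for some $j$. Take $\theta_1=\dots=\theta_j=0$ and let the remaining $\theta_i$, if any, tend to $-\infty$. By \eqref{split}, the risk tends to $R_j(0,\phi_{j,\alpha_j})>R^*$. This proves (a) and (b).

Part (c) follows from Theorem \ref{criterion} and Lemma \ref{prior}.
\end{proof}

\begin{Note}
The proofs use only \eqref{model} and the conditions $m>0$, $p\ne0$ and $m+2p>0$. They therefore cover the scale itself ($p=1$), and the hazard rate ($p=-1$) when $m>2$. They also cover unequal sample sizes $n_i$, with $Y_i=n_iX_i^{(1)}$ and $m=\sum_i(n_i-1)$.
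\end{Note}

\subsection{The Estimate Based on Rectangles}
The Brewster--Zidek-type estimator of \cite[Theorem 4.2]{kdv} conditions on rectangles rather than on the sum. For $w\in(0,\infty)^j$ put
\[
Q_w(t)=\prod_{i=1}^j(1-e^{-tw_i}),\qquad\Phi_j(w)=\frac{E[\tau^pQ_w(\tau)]}{E[\tau^{2p}Q_w(\tau)]},\qquad\Phi_0=c_0 .
\]
Thus $\Phi_j(w)$ is the best multiplier at $\theta=0$, given $W\le w$. In our notation that estimator, $\delta_{BZ}$, equals $\Phi_k(W)T^p$ when all $Y_i>0$ and equals the BAEE otherwise.

\begin{theorem}\label{rect}
For $k=1$, $\delta_{BZ}$ is minimax and admissible among all estimators. For every $k\ge2$, its risk exceeds $R^*$ at $\theta=0$ and at all sufficiently small $\theta\ge0$.
\end{theorem}
\begin{proof}
For $k=1$ we have $\Phi_1=d_1$, and Theorem \ref{main} applies with $\alpha_1=1$.

For general $j\ge1$, put
\[
h_w(t)=\kappa t^p\bigl(\Phi_j(w)t^p-1\bigr)Q_w(t),\qquad \chi_i(t)=\frac{t}{e^{tw_i}-1}.
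\]
Then $Eh_w(\tau)=0$, and $h_w$ changes sign once, from negative to positive. Each $\chi_i$ is positive, bounded and strictly decreasing, and $\partial Q_w/\partial w_i=\chi_iQ_w$. By \eqref{cross} with $\omega=-\chi_i$,
\[
\kappa\,\frac{\partial\Phi_j}{\partial w_i}=-\frac{E[h_w(\tau)\chi_i(\tau)]}{E[\tau^{2p}Q_w(\tau)]}>0 .
\]
Moreover $\Phi_j(w)\to\Phi_{j-1}(w_1,\dots,w_{j-1})$ as $w_j\to\infty$, and $\Phi_j(sw)\to\gamma_j$ as $s\downarrow0$. So $\Phi_j$ lies between $\gamma_j$ and $c_0$.

At $\theta=0$, given $\tau$, the $W_i$ are independent exponential variables with rate $\tau$. Integrating in the last coordinate as in Lemma \ref{risk}, we obtain
\[
R_{j-1}(0,\Phi_{j-1})-R_j(0,\Phi_j)=2\int_{(0,\infty)^j}\kappa\,\frac{\partial\Phi_j}{\partial w_j}\;E\Bigl[h_w(\tau)\prod_{i<j}\chi_i(\tau)\Bigr]\,dw .
\]
For $j=1$ the expectation is zero. For $j\ge2$ the product is strictly decreasing, so the expectation is negative by \eqref{cross}. Hence
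\[
R^*=R_1(0,\Phi_1)<R_2(0,\Phi_2)<\dots<R_k(0,\Phi_k).
\]
Continuity of the risk in $\theta$ completes the proof.
\end{proof}

\begin{Note}
The step functions in the proof of \cite[Theorem 4.2]{kdv} differ from $c_0$ only on a chain of small boxes along one increasing path. For $k\ge2$ these boxes do not fill the orthant, so the pointwise convergence used there fails.
\end{Note}

\section{Numerical Comparisons}\label{s5}
Take $k=1$, $n=4$ and $q=2$. Then $m=3$, $p=-1$, $c_0=1$ and $R^*=1/2$. Formula \eqref{H} gives $d_1(x)=1+1/(1+x)$, so
\[
\delta_\alpha=\frac1T+\frac1{T+4\alpha X^{(1)}}\quad\text{if }X^{(1)}>0,\qquad \delta_\alpha=\frac1T\quad\text{otherwise.}
\]
By Theorem \ref{main}, this estimator is admissible and minimax exactly when $1\le\alpha\le2$.

With $u=1/(1+w)$, the risk of $\phi(W)/T$ at $\mu=0$ is $\frac13+\frac12\int_0^1(\phi-2u)^2\,du$. Table \ref{tab} lists the resulting values and the percentage risk improvement (PRI) over the BAEE.

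\begin{table}[ht]
\centering
\caption{Exact risks at $\mu=0$ for $k=1$, $n=4$, $q=2$.}\label{tab}
\smallskip
\begin{tabular}{lcccc}
\hline
Estimator&$\phi$&Risk&PRI&Admissible\\
\hline
BAEE&$1$&$1/2$&$0$&no\\
Stein-type&$\max(1,2u)$&$5/12$&$16.7$&no\\
$\delta_{BZ}$ ($\alpha=1$)&$1+u$&$1/2$&$0$&yes\\
$\delta_\alpha$ with $\alpha=2$&$2/(2-u)$&$6-8\log2$&$9.0$&yes\\
\hline
\end{tabular}
\end{table}

The choice $\alpha=2$ gains about nine percent at the origin, where $\delta_{BZ}$ gains nothing. The Stein-type estimator does better at that point, so $\delta_2$ does not dominate it. Since $\delta_2$ is admissible, it has strictly smaller risk than the Stein-type estimator at some other point.

\section{Concluding Remarks}\label{s6}
Whenever the BAEE of the Tsallis entropy of $k$ exponential populations exists, it can be replaced by an explicit admissible estimator with strictly smaller risk everywhere. In the family \eqref{est}, minimaxity gives the exact lower limit $1$ for each $\alpha_j$, and admissibility gives the exact upper limit $1+1/j$. More generally, for estimators with regular multipliers, admissibility among all estimators is equivalent to a generalized Bayes representation on each orthant.

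The criterion does not cover multipliers that violate \eqref{regular} or that depend on the values of the negative minima, although all such estimators are allowed as competitors. We have not treated other losses, and we have not constructed an explicit admissible estimator that dominates the Stein-type estimator.

\end{document}
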